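\documentclass[3p,12pt,sort&compress]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\TOL}{\mathrm{TOL}}
\newcommand{\Idl}{\mathcal{I}_{dl}}
\newcommand{\Idlh}{\mathcal{I}_{dl,h}}

\begin{document}

\begin{frontmatter}
\title{Double-loop Monte Carlo for the expected information gain: a short proof of the bias and variance estimates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The sample sizes and the mesh size of the double-loop Monte Carlo estimator of the expected information gain can be chosen from bias and variance estimates due to Beck, Dia, Espath, Long and Tempone, who derived them by formally expanding the logarithm of the inner average. We give a short and complete proof. It rests on one elementary fact: up to an error of order $M^{-2}$, the effects of the $M$ inner samples add up, so that only a single sample has to be expanded. We need no moment inequality for sums and no negative moment of the likelihood. We correct a sign in one constant and supply integrability conditions, which are automatic for bounded forward models. Three examples show that the estimates are false without these amendments.
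\end{abstract}

\begin{keyword}
Bayesian experimental design \sep Expected information gain \sep Nested Monte Carlo \sep Delta method \sep Discretization error
\end{keyword}
\end{frontmatter}

\noindent AMS subject classification: 62K05, 65C05

\section{Introduction}

This note gives a simple proof of the error estimates for the double-loop Monte Carlo (DLMC) estimator of the expected information gain. With $N$ outer samples, $M$ inner samples and mesh size $h$, the main theoretical result of Beck, Dia, Espath, Long and Tempone \cite[Proposition~1]{beck} bounds the bias by $C_{dl,3}h^\eta+C_{dl,4}/M+o(h^\eta)+\Oh(M^{-2})$ and gives the variance as $N^{-1}\left(C_{dl,1}+C_{dl,2}/M+\Oh(M^{-2})\right)$. Following Ryan \cite{ryan}, they replace the logarithm of the inner average by a Taylor polynomial. The remainder, which is singular at zero, is not estimated, and the discretization term is only sketched. Similar delta-method calculations appear in \cite{feng,shen}.

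Rigorous treatments also expand in powers of the error of the inner average. Goda, Hironaka and Iwamoto \cite{goda} obtained the order $1/M$ of the bias from H\"older's inequality, convexity and a moment inequality for sums. For fixed data, Domke and Sheldon \cite{domke} identified the leading constant using the Marcinkiewicz--Zygmund inequality and a negative moment of the inner average; see \cite{cherief,daudel} for further work in this direction. Higher-order expansions are available when the logarithm is replaced by a function with bounded derivatives \cite{lemaire}. The effect of perturbing the forward model was bounded in \cite{polyanskiy,duong} for an exact inner integral, while \cite{bartuska} takes such a bound as an assumption. We know of no earlier complete proof of the two estimates of \cite{beck} with their stated remainders.

Here we do not expand the inner average. We insert the inner samples one at a time and observe that the resulting sequence of expectations has second differences of order $M^{-4}$. The sequence is therefore linear up to $\Oh(M^{-2})$, and a computation with a single sample gives its slope. The same observation controls the singularity of the logarithm. The device is borrowed from Trotter's form \cite{trotter} of Lindeberg's proof of the central limit theorem.

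The statement in \cite{beck} cannot be proved exactly as printed, and we amend it in three ways. We correct a sign in $C_{dl,2}$, we add moment conditions on the likelihood ratio, and we put a weight in the norm that measures the discretization error. For uniformly bounded forward models, the last two amendments are no restriction.

Section~\ref{sec:setting} fixes the notation, and Section~\ref{sec:dlmc} states the result. Section~\ref{sec:examples} shows by examples why the amendments are needed. The whole proof is in \ref{app:proof}. The examples play no part in it and are verified in \ref{app:examples}.

\section{Bayesian experimental design}\label{sec:setting}

\subsection{Problem setting}

The data in \cite{beck} are repeated observations of a forward model under additive Gaussian noise. Stacking the observations and whitening the noise changes no likelihood ratio. We may therefore take the data model to be
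\[
Y=g(\theta)+\epsilon,
\]
where $\theta$ has prior density $\pi$ and $\epsilon$ is an independent standard normal vector in $\mathbb{R}^q$. The design is fixed. The numerical approximation of $g$ is denoted by $g_h$, and we measure its error by
\[
d_h=\E\left[\left(1+|g(\theta)|+|g_h(\theta)|\right)|g_h(\theta)-g(\theta)|\right].
\]

\subsection{Expected information gain}

Let $p(Y|\theta)$ be the likelihood and $p(Y)$ the evidence. The log-likelihood ratio, the Kullback--Leibler divergence of the posterior from the prior, and the expected information gain are, respectively,
\[
\ell=\log\frac{p(Y|\theta)}{p(Y)},\qquad D=\E[\ell\mid Y]\ge0,\qquad I=\E[\ell].
\]
For a prior sample $\tilde\theta$ independent of $(\theta,\epsilon)$, put
\[
w=\frac{p(Y|\tilde\theta)}{p(Y)},\qquad v=\V[w\mid Y].
\]
Note that $w>0$ and $\E[w\mid Y]=1$.

\section{Double-loop Monte Carlo}\label{sec:dlmc}

\subsection{The DLMC estimator}

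Let $\tilde\theta_1,\dots,\tilde\theta_M$ be independent prior samples, independent of $(\theta,\epsilon)$, and let $w_1,\dots,w_M$ be the corresponding values of $w$. The estimator $\Idl$ is the average of $N$ independent copies of
\begin{equation}\label{eq:Z}
Z=\log\frac{p(Y|\theta)}{\frac1M\sum_{m=1}^M p(Y|\tilde\theta_m)}=\ell-\log W,
\qquad W=\frac1M\sum_{m=1}^M w_m.
\end{equation}
A subscript $h$, as in $\Idlh$, $Z_h$, $\ell_h$ and $I_h$, means that $g_h$ replaces $g$ both in the data and in the likelihood.

\subsection{Bias and variance of the DLMC estimator}

\begin{proposition}\label{prop:main}
Assume that
\begin{equation}\tag{H1}\label{H1}
\E\left[(1+v^2)(1+|Y|)^6\right]<\infty,
\end{equation}
and let
\[
C_{dl,1}=\V[\ell],\qquad C_{dl,2}=(1-I)\,\E[v]+\E[\ell v],\qquad C_{dl,4}=\tfrac12\E[v].
\]
\begin{enumerate}
\item[(a)] If $d_h=\Oh(h^\eta)$ with $\eta>0$, then there is a constant $C_{dl,3}$ such that, for all small $h$,
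\begin{equation}\label{eq:bias}
\left|I-\E[\Idlh]\right|\le C_{dl,3}h^\eta+\frac{C_{dl,4}}{M}+\Oh\left(\frac1{M^2}\right).
\end{equation}
\item[(b)] If
\begin{equation}\tag{H2}\label{H2}
\E\left[(1+D)\,w^3\right]<\infty,
\end{equation}
then
\begin{equation}\label{eq:var}
\V[\Idl]=\frac{C_{dl,1}}{N}+\frac{C_{dl,2}}{NM}+\Oh\left(\frac1{NM^2}\right).
\end{equation}
\end{enumerate}
Here $M\to\infty$, and no constant depends on $N$, $M$ or $h$.
\end{proposition}

We prove this in \ref{app:proof}. As in \cite[Appendix~A]{beck}, the bias is that of the discretized estimator, while the variance and the constants refer to $g$. Part (b) applied to $g_h$ gives the variance on a fixed mesh, with the constants of $g_h$. Our $C_{dl,2}$ equals $\E[v]+\mathrm{Cov}(\ell,v)$, whereas the constant printed in \cite{beck} equals $\E[v]-\mathrm{Cov}(\ell,v)$.

Suppose that $|g|,|g_h|\le B$ on the support of the prior, as in the nonlinear example and the tomography example of \cite{beck}. Then $|Y-g(\tilde\theta)|^2$ varies by at most $4B(|Y|+B)$ with $\tilde\theta$, so $w$, $v$ and $D$ are at most $e^{2B(|Y|+B)}$. Hence \eqref{H1} and \eqref{H2} hold. Moreover, $d_h=\Oh(h^\eta)$ is then exactly the hypothesis $\E|g_h-g|=\Oh(h^\eta)$ of \cite{beck}. For unbounded models satisfying \eqref{H1}, it follows from $(\E|g_h-g|^2)^{1/2}=\Oh(h^\eta)$ by the Cauchy--Schwarz inequality.

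\subsection{Work of the DLMC estimator}

The work rate of \cite{beck} is unaffected by the change of sign. Under the hypotheses of (a), suppose that $\E|g_h|^4$ is bounded and that one evaluation of $g_h$ costs $\Oh(h^{-\gamma})$. Then $\V[\Idlh]=\Oh(1/N)$ uniformly in $h$, by \eqref{eq:apriori} applied to $g_h$. By \eqref{eq:bias} and Chebyshev's inequality, the error is at most $\TOL$ with any prescribed probability less than one for suitable
\[
N\propto\TOL^{-2},\qquad M\propto\TOL^{-1},\qquad h\propto\TOL^{1/\eta}.
\]
The resulting work is $\Oh(\TOL^{-(3+\gamma/\eta)})$.

\section{Examples}\label{sec:examples}

The three examples have scalar data. Only the third involves a discretization.

\subsection{Example 1: Linear Gaussian model}

Let $\theta\sim\mathcal N(0,1)$ and $g(\theta)=\sqrt s\,\theta$ with $s>0$, and put $\rho=\sqrt{s/(1+s)}$. Then
\[
\E[v]=s,\qquad \mathrm{Cov}(\ell,v)=s^2,
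\]
and, for $p>0$, the moment $\E[w^p]$ is finite exactly when $p<1+1/\rho$. For $s<1/3$, conditions \eqref{H1} and \eqref{H2} hold. The second coefficient of the variance is thus $s+s^2$, and not $s-s^2$.

For $s>1/3$, that is, $1/\rho<2$, all the constants remain finite and the bias bound \eqref{eq:bias} remains true. However,
\begin{equation}\label{eq:fail}
N\,\V[\Idl]\le C_{dl,1}+\frac{C_{dl,2}}{M}-M^{-1/\rho-o(1)},
\end{equation}
and \eqref{eq:var} fails for every choice of constants. Letting $s\downarrow1/3$ shows that the exponent $3$ in \eqref{H2} cannot be lowered, since \eqref{H1} holds for all $s<1/2$. The linear example of \cite{beck} has $s>1/3$.

\subsection{Example 2: Widely separated responses}

There is a model in which $g(\theta)$ has moments of all orders and $C_{dl,4}$ is finite, but
\[
\limsup_{M\to\infty}M\left(\E[\Idl]-I\right)=\infty.
\]
Thus the bias bound also needs more than the finiteness of its constant.

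\subsection{Example 3: Rare discretization errors}

For $g=0$, there are approximations with $\E|g_h-g|\le h^\eta$ and
\[
\limsup_{h\to0}\,h^{-\eta}\inf_M\left(\E[\Idlh]-I\right)=\infty.
\]
Thus the weight in $d_h$ cannot be omitted when the models are not uniformly bounded.

\section*{Conclusion}

The DLMC estimates follow from the near additivity of the inner samples, which requires only their conditional variance. A third moment enters once, in the Taylor expansion for a single sample, and only for the variance of the estimator. The discretization error is handled by Jensen's inequality.

\begin{thebibliography}{99}

\bibitem{beck}
J.~Beck, B.~M. Dia, L.~F.~R. Espath, Q.~Long, R.~Tempone, Fast Bayesian experimental design: Laplace-based importance sampling for the expected information gain, arXiv:1710.03500 (2017). All references are to this version.

\bibitem{ryan}
K.~J. Ryan, Estimating expected information gains for experimental designs with application to the random fatigue-limit model, Journal of Computational and Graphical Statistics 12 (2003) 585--603.

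\bibitem{feng}
C.~Feng, Y.~M. Marzouk, A layered multiple importance sampling scheme for focused optimal Bayesian experimental design, arXiv:1903.11187 (2019).

\bibitem{shen}
W.~Shen, X.~Huan, Mean--variance risk-aware Bayesian optimal experimental design for nonlinear models, arXiv:2604.04315 (2026).

\bibitem{goda}
T.~Goda, T.~Hironaka, T.~Iwamoto, Multilevel Monte Carlo estimation of expected information gains, arXiv:1811.07546 (2018).

\bibitem{domke}
J.~Domke, D.~Sheldon, Importance weighting and variational inference, arXiv:1808.09034 (2018).

\bibitem{cherief}
B.-E. Ch\'erief-Abdellatif, R.~Douc, A.~Doucet, H.~Marival, On the asymptotics of importance weighted variational inference, arXiv:2501.08477 (2025).

\bibitem{daudel}
K.~Daudel, M.-N. Tran, C.~Zhang, Control variate design for score-function gradient estimators in importance-weighted variational inference, arXiv:2602.01412 (2026).

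\bibitem{lemaire}
V.~Lemaire, G.~Pag\`es, Multilevel Richardson--Romberg extrapolation, arXiv:1401.1177 (2014).

\bibitem{polyanskiy}
Y.~Polyanskiy, Y.~Wu, Wasserstein continuity of entropy and outer bounds for interference channels, arXiv:1504.04419 (2015).

\bibitem{duong}
D.-L. Duong, T.~Helin, J.~R. Rojo-Garcia, Stability estimates for the expected utility in Bayesian optimal experimental design, arXiv:2211.04399 (2022).

\bibitem{bartuska}
A.~Bartuska, A.~G. Carlon, L.~Espath, S.~Krumscheid, R.~Tempone, Double-loop randomized quasi-Monte Carlo estimator for nested integration, arXiv:2302.14119 (2023).

\bibitem{trotter}
H.~F. Trotter, An elementary proof of the central limit theorem, Archiv der Mathematik 10 (1959) 226--234.

\bibitem{goldfeld}
Z.~Goldfeld, K.~Greenewald, J.~Niles-Weed, Y.~Polyanskiy, Convergence of smoothed empirical measures with applications to entropy estimation, IEEE Transactions on Information Theory 66 (2020) 4368--4391.

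\bibitem{verdu}
S.~Verd\'u, On channel capacity per unit cost, IEEE Transactions on Information Theory 36 (1990) 1019--1030.

\end{thebibliography}

\appendix

\section{Proof of the bias and variance estimates}\label{app:proof}

\begin{lemma}\label{lem:add}
Let $X,X_1,\dots,X_k$ be i.i.d.\ with mean zero and variance $\sigma^2$. Let $f\in C^4(\mathbb R)$ have bounded derivatives of orders $2$, $3$ and $4$, and let $f(1)=0$. Then
\[
\left|\E f(1+X_1+\dots+X_k)-k\,\E f(1+X)\right|\le\tfrac18k^2\sigma^4\|f^{(4)}\|_\infty .
\]
\end{lemma}

\begin{proof}
Put $Af(x)=\E f(x+X)-f(x)$. Taylor's theorem gives $\|Af\|_\infty\le\frac12\sigma^2\|f''\|_\infty$. Since $(Af)''=A(f'')$, it also gives $\|A^2f\|_\infty\le\frac14\sigma^4\|f^{(4)}\|_\infty$. The sequence $a_j=\E f(1+X_1+\dots+X_j)$ has second differences $\E (A^2f)(1+X_1+\dots+X_j)$. As $a_0=0$, the quantity $a_k-ka_1$ is a sum of $\binom k2$ such differences.
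\end{proof}

From now on we assume \eqref{H1} and $M\ge8$, and $C$ denotes deterministic constants independent of $M$, $N$ and $h$. Put $r=Y-g(\tilde\theta)$ and $r_m=Y-g(\tilde\theta_m)$. By \eqref{H1}, $\E|g|^4$ is finite, so $\E[|r|^k\mid Y]\le C(1+|Y|)^k$ for $1\le k\le4$. Since the noise is Gaussian,
\begin{equation}\label{eq:gauss}
\ell=-\frac{|\epsilon|^2}2-\log\E\left[e^{-|r|^2/2}\mid Y\right],\qquad
Z=-\frac{|\epsilon|^2}2-\log\frac1M\sum_m e^{-|r_m|^2/2},
\end{equation}
and $w=e^{-|r|^2/2}/\E[e^{-|r|^2/2}\mid Y]\ge e^{-|r|^2/2}$. With $Q=\frac1{2M}\sum_m|r_m|^2$, Jensen's inequality gives
\begin{equation}\label{eq:apriori}
-\tfrac12|\epsilon|^2\le\ell\le C(1+|Y|)^2,\qquad -\tfrac12|\epsilon|^2\le Z\le Q,\qquad -\log W\le Q .
\end{equation}
In particular, $\ell$ and $Z$ are square integrable, and $D\le C(1+|Y|)^2$.

We use Lemma~\ref{lem:add} conditionally on $Y$, with $X=(w-1)/M$ and $X_m=(w_m-1)/M$. Then
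\[
W=1+X_1+\dots+X_M,\qquad \sigma^2=v/M^2,\qquad X\ge-1/M\ge-1/8 .
\]
The two functions that matter, and their Taylor remainders, are
\[
f_1(x)=x-1-\log x,\qquad f_2(x)=\tfrac12\log^2x,\qquad R_i(x)=\tfrac12x^2-f_i(1+x).
\]
Both $f_i$ are nonnegative, $|R_i(x)|\le C|x|^3$ for $x\ge-1/8$, and $R_1(x)\ge0$ for $x\ge0$. As in \cite{goda}, convexity bounds the contribution of small $W$ in terms of individual samples, here by
\[
T=\mathbf 1_{\{W<1/2\}}\,\frac1M\sum_m\left(1+|r_m|^4\right).
\]

\begin{lemma}\label{lem:log}
Let $K=v^2(1+|Y|)^4$. Then $\E[T\mid Y]\le CK/M^2$ and, for $i=1,2$,
\begin{equation}\label{eq:key}
\left|\E[f_i(W)\mid Y]-\frac v{2M}+M\,\E[R_i(X)\mid Y]\right|\le\frac{CK}{M^2}.
\end{equation}
\end{lemma}

\begin{proof}
Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,\frac14]$ and to $0$ on $[\frac12,\infty)$. The function $\chi(\cdot-\frac38)$ vanishes at $1$ and at $1+X$, so Lemma~\ref{lem:add} with $k=M-1$ gives $\Prob(W-X_M<\frac58\mid Y)\le Cv^2/M^2$. This event contains $\{W<\frac12\}$ and is independent of $r_M$ given $Y$. By symmetry among the inner samples,
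\[
\E[T\mid Y]\le\Prob\left(W-X_M<\tfrac58\mid Y\right)\E\left[1+|r_M|^4\mid Y\right]\le CK/M^2 .
\]
Next let $\tilde f_i=(1-\chi)f_i$, extended by zero to $\mathbb R$. It agrees with $f_i$ at $1+X$, so Lemma~\ref{lem:add} with $k=M$ gives \eqref{eq:key} with $\tilde f_i(W)$ in place of $f_i(W)$. These two differ only when $W<\frac12$, and then $0\le f_i(W)-\tilde f_i(W)\le1+Q^2\le T$ by \eqref{eq:apriori}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
By \eqref{H1}, $\E[(1+D)K]$ is finite.

\medskip\noindent\emph{Sampling bias.}
Since $\E[W\mid Y]=1$, we have $\E[-\log W\mid Y]=\E[f_1(W)\mid Y]$. Hence \eqref{eq:Z} and \eqref{eq:key} give
\begin{equation}\label{eq:b}
b:=\E[Z]-I=\E[f_1(W)]=\frac{C_{dl,4}}M-M\,\E[R_1(X)]+\Oh(M^{-2}).
\end{equation}
As $X\ge-1/M$, we have $R_1(X)\ge-C/M^3$. Therefore
\begin{equation}\label{eq:b2}
0\le b\le C_{dl,4}/M+\Oh(M^{-2}).
\end{equation}

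\medskip\noindent\emph{Variance.}
Given $Y$, the variables $\ell$ and $W$ are independent, so $\mathrm{Cov}(\ell,-\log W)=\E[(D-I)f_1(W)]$. By \eqref{eq:key} and \eqref{eq:b2},
\begin{align}
\V[Z]&=\V[\ell]+2\,\E\left[(D-I)f_1(W)+f_2(W)\right]-b^2\nonumber\\
&=C_{dl,1}+\frac{\E[(1+D-I)v]}{M}-2M\,\E\left[(D-I)R_1(X)+R_2(X)\right]+\Oh(M^{-2}).\label{eq:v}
\end{align}
The numerator is $C_{dl,2}$, because $\E[Dv]=\E[\ell v]$. The third term is $\Oh(M^{-2})$ by \eqref{H2}, because $|R_i(X)|\le C(1+w^3)/M^3$. Dividing by $N$ proves (b).

\medskip\noindent\emph{Discretization bias.}
Let $d_h\le1$, and use the same $\theta$, $\epsilon$ and inner samples for both models. Put $\delta=g_h-g$, so that $\E|\delta|^2\le d_h$. Passing to $g_h$ turns $r$ into $r+\Delta$, where $\Delta=\delta(\theta)-\delta(\tilde\theta)$. It therefore increases $|r|^2/2$ by at most $u=|r||\Delta|+|\Delta|^2/2$. Define $\Delta_m$ and $u_m$ likewise from $\tilde\theta_m$.

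By Bayes' rule, $\E[wF(\tilde\theta,Y)]=\E[F(\theta,Y)]$ for $F\ge0$. Also, given $(\theta,\epsilon)$, the weight $w$ has mean one and is a decreasing function of $|r|$, hence negatively correlated with it. Thus $\E[w|r|\mid\theta,\epsilon]\le\E[|r|\mid\theta,\epsilon]\le|\epsilon|+|g(\theta)|+\E|g|$. Using the first fact for the terms in $\delta(\tilde\theta)$ and the second for those in $\delta(\theta)$, we obtain
\begin{equation}\label{eq:wu}
\E[wu]\le\E\left[\left(2|\epsilon|+|g(\theta)|+\E|g|+2|\delta(\theta)|\right)|\delta(\theta)|\right]\le Cd_h .
\end{equation}
By \eqref{eq:gauss} and Jensen's inequality,
\[
\ell_h-\ell\le-\log\E\left[we^{-u}\mid\theta,\epsilon\right]\le\E[wu\mid\theta,\epsilon],
\qquad
Z_h-Z\le-\log\sum_m\frac{w_me^{-u_m}}{MW}\le\sum_m\frac{w_mu_m}{MW}.
\]
The first chain gives $I_h-I\le Cd_h$, with $C$ depending only on $q$ and $\E|g|$. Since $d_h$ is symmetric in $g$ and $g_h$, and $\E|g_h|\le\E|g|+1$, we may exchange the two models. Together with Jensen's inequality for the inner average, this yields
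\[
\E[Z_h]\ge I_h\ge I-Cd_h .
\]
When $W\ge\frac12$, the second chain gives $Z_h-Z\le\frac2M\sum_mw_mu_m$. When $W<\frac12$, we use $Z\ge-|\epsilon|^2/2$ and Jensen's inequality in \eqref{eq:gauss} to get $Z_h-Z\le\frac1{2M}\sum_m|r_m+\Delta_m|^2\le T+\frac1M\sum_m|\Delta_m|^2$. By \eqref{eq:wu} and Lemma~\ref{lem:log},
\[
\E[Z_h]\le\E[Z]+2\,\E[wu]+\E[T]+4\,\E|\delta|^2\le I+b+Cd_h+\Oh(M^{-2}).
\]
The last two displays and \eqref{eq:b2} prove (a).
\end{proof}

\section{Verification of the examples}\label{app:examples}

\begin{proof}[Example 1]
Put $y=Y/\sqrt{1+s}$, which is standard normal. The posterior is $\mathcal N(\rho y,1-\rho^2)$. In terms of the independent standard normal variables $U_\pm=(\tilde\theta\pm y)/\sqrt2$, direct computation gives
\begin{gather*}
w=\frac1{\sqrt{1-\rho^2}}\exp\left(\frac{\rho\,U_+^2}{2(1+\rho)}-\frac{\rho\,U_-^2}{2(1-\rho)}\right),\\
1+v=\frac1{\sqrt{1-\rho^4}}\exp\left(\frac{\rho^2y^2}{1+\rho^2}\right),\qquad D-I=\frac{\rho^2}2(y^2-1).
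\end{gather*}
Gaussian integration yields $\E[v]=s$, $\E[(D-I)v]=s^2$, the criterion for $\E[w^p]<\infty$, and \eqref{H2} for $\rho<1/2$. It also shows that $\E[v^\beta(1+|Y|)^6]$ is finite for $0<\beta<\beta_0=(1+\rho^2)/(2\rho^2)$, so \eqref{H1} holds for $s<1/2$. Restricting to $|U_-|\le1$ gives $\Prob(w>t)\ge t^{-1-1/\rho-o(1)}$ as $t\to\infty$.

Now let $\rho>1/2$, and choose $\beta$ with $1/\rho<\beta<\min(2,\beta_0)$. Lemma~\ref{lem:log} uses \eqref{H1} only through $\E|g|^4<\infty$, so it still applies. The left side of \eqref{eq:key} is at most $C(1+|Y|)^4(v/M)^\beta$. For $v\le M$, this follows from the lemma. For $v>M$, both $\E[f_i(W)\mid Y]$ and $M\,\E[f_i(1+X)\mid Y]$ are at most $C(1+|Y|)^4v/M$, because $f_i(x)\le C(x-1)^2$ on $[\frac12,\infty)$ and $\E[T\mid Y]\le C(1+|Y|)^4$. Hence \eqref{eq:b} and \eqref{eq:v} hold with $\Oh(M^{-\beta})$ in place of $\Oh(M^{-2})$.

In both formulas, the event $\{X<0\}$ contributes $\Oh(M^{-2})$ to the term containing $R_i$. On $[0,\infty)$, the function $R_1$ is increasing and $R_2\ge R_1\ge0$. Since $D-I\ge-\frac12$, we have $2\left((D-I)R_1+R_2\right)\ge R_1$ there. So the event $\{X\ge0\}$ subtracts at least
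\[
M R_1(1)\,\Prob(w>M+1)\ge M^{-1/\rho-o(1)},
\]
which dominates $M^{-\beta}$. This proves \eqref{eq:fail}, and also $b\le C_{dl,4}/M$ for large $M$. Finally, $|R_i(x)|\le C\min(x^2,|x|^3)$ for $x\ge-1/8$, so the third term of \eqref{eq:v} is $o(1/M)$ by dominated convergence. No other constants can therefore restore \eqref{eq:var}.
\end{proof}

\begin{proof}[Example 2]
We use widely separated atoms, as was done in \cite{goldfeld} to make $\E[v]$ infinite. For gaps $t_k\ge1$ to be chosen, let
\[
x_k=t_1+\dots+t_k,\qquad c_k=\prod_{j=1}^k e^{-t_j^2/2-jt_j},\qquad a_k=c_k\Big/\sum_{j\ge0}c_j\qquad(k\ge0).
\]
Let $g(\theta)=x_k$ with probability $a_k$. This is realized by a prior density on separated intervals and a smooth $g$ that is constant on each. We have $c_k/2\le a_k\le e^{-x_k}$ and $\sum_{j\ge k}a_j\le2a_k$. In particular, all moments of $g(\theta)$ are finite.

Let $P_k$ be the posterior probability of $x_k$. On $\{g(\theta)=x_k\}$ with $k\ge1$, we have $P_k/P_{k-1}=e^{t_k(\epsilon-k)}$, so $P_k\le\min(1,e^{t_k(\epsilon-k)})\le e^{\epsilon-k}$. Hence
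\[
1+\E[v]=\sum_k\frac{\E[P_k^2]}{a_k}=\sum_k\E[P_k\mid g(\theta)=x_k]<\infty .
\]
Take $M=\lceil1/a_k\rceil$. Consider the event that $g(\theta)=x_k$, $\epsilon>k+1$, and $g(\tilde\theta_m)\le x_{k-1}$ for all $m$. Its probability is at least $a_k\Prob(\epsilon>k+1)(1-2a_k)^M$, and on it $W\le e^{-t_k(\epsilon-k)}/a_{k-1}\le2e^{-t_k}/c_{k-1}$. Since $b=\E[f_1(W)]$ and $f_1\ge0$, there is an absolute constant $c>0$ with
\[
Mb\ge c\,\Prob(\epsilon>k+1)\left(t_k+\log c_{k-1}-2\right).
\]
As $c_{k-1}$ depends only on $t_1,\dots,t_{k-1}$, we can choose the $t_k$ recursively so that the right side exceeds $k$.
\end{proof}

\begin{proof}[Example 3]
We use an on--off signal, as in \cite{verdu}. Let $\theta$ be uniform on $[0,1]$ and $g=0$, so that $I=0$ and $v=0$. For $g_h=j\mathbf 1_{\{\theta<a\}}$, the contribution of $\{\theta\ge a\}$ to $I_h$ is a nonnegative multiple of a Kullback--Leibler divergence. Hence
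\[
\frac{I_h}a\ge-\E\log\left(a+(1-a)e^{-j^2/2-j\epsilon}\right)\longrightarrow\frac{j^2}2\qquad(a\to0),
\]
by dominated convergence. For each integer $j\ge1$, choose $a=a_j$ so small that $I_h\ge a_jj^2/4$ and $ja_j$ decreases strictly to zero. Use this model at $h=(ja_j)^{1/\eta}$, and set $g_h=0$ for all other $h$. Then $\E|g_h-g|\le h^\eta$ for all $h$, while $\E[\Idlh]\ge I_h\ge jh^\eta/4$ along the sequence, for every $M$.
\end{proof}

\end{document}
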